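\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}^d}
\newcommand{\A}{\bar{A}_{\theta}^k}
\newcommand{\F}{\mathcal{F}}

\title{Accelerated Stochastic ExtraGradient: A Short Proof of Convergence under Hessian and Gradient Similarity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a model is trained on data held by many devices, communication is often the dominant cost. It can be reduced by exploiting the resemblance between local datasets and by contacting only a few devices at a time. The method \texttt{ASEG} of Bylinkin, Degtyarev and Beznosikov does both, and it tolerates noise in the transmitted gradients. Its guarantee consists of two theorems: one for bounded gradient dissimilarity, and one for dissimilarity that grows with the distance to the solution. We derive both from one inequality with a one-page proof. The momentum step is handled by a single use of Jensen's inequality, and the growing part of the variance cancels against two squares that the estimate already contains. The algorithm, assumptions, parameters and potential are unchanged, and the rate in the second theorem improves by a factor of two.
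\end{abstract}

\section{Introduction}
In supervised learning one fits a model by minimizing its average loss on a training sample. If the sample is divided among $M\geq2$ nodes, the task becomes
\begin{equation}\label{eq:problem}
    \min_{x\in\R}\left[r(x)=\frac1M\sum_{m=1}^M r_m(x)\right],
\end{equation}
where $r_m$ is the loss on the data of node $m$. Node $1$ is the server. It can work with $r_1$ freely, whereas any information about the other losses has to cross the network.

Datasets drawn from a common source give losses with nearly the same curvature:
\begin{equation*}
    \|\nabla^2r_m(x)-\nabla^2r(x)\|\leq\delta.
\end{equation*}
The server can then keep $r_1$ intact and linearize only $r-r_1$, so that the number of communication rounds is governed by $\delta$ in place of the smoothness constant of $r$. For $\mu$-strongly convex $r$, \texttt{Accelerated ExtraGradient} (\texttt{AEG}) \cite{aeg} reaches accuracy $\varepsilon$ in $\mathcal{O}(\sqrt{\delta/\mu}\log(1/\varepsilon))$ rounds, each involving all nodes. Bylinkin, Degtyarev and Beznosikov \cite{aseg} introduced its stochastic version, \texttt{ASEG}, in which a round involves $B$ random nodes and their answers may be perturbed for privacy.

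The main result of \cite{aseg}, Theorems 1 and 2 there, is that a potential contracts at an accelerated rate up to a noise term. Its proof is a long computation in which several auxiliary distances appear and must be eliminated. In this paper we give an argument in which they do not arise.

\section{Related Works}
We review the three lines of work on which the proof draws. None of the results cited here is used as a black box.

\subsection{Distributed Methods under Similarity}
The use of Hessian similarity goes back to \texttt{DANE} \cite{dane}. The lower bound on the number of rounds was proved in \cite{lower} and attained in \cite{aeg}. The potential that we use comes from \cite{aeg}, whose analysis is adapted in \cite{aseg}. Later work treats a close variant of \texttt{ASEG} with uniformly bounded variance \cite{separation} and \texttt{AEG} with inexact gradients \cite{byzantine}. A different accelerated method, \texttt{Acc-S-DANE} \cite{sdane}, allows client sampling when all local losses are convex and the gradient variance is bounded. To our knowledge, the proof in \cite{aseg} is the only existing one that covers both theorems considered here.

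\subsection{Inexact Proximal Steps}
Solodov and Svaiter \cite{hpe} judged an approximate proximal step from $y$ to $z$ by comparing the residual $\|z-y+\theta\nabla r(z)\|$ with $\|z-y\|$. Monteiro and Svaiter \cite{ahpe} built an accelerated method on this test. Deterministic strongly convex versions, each with its own parameter rules, are analyzed by potentials in \cite{barre,monograph,jinsra}. We borrow from this literature the residual test and the standard weighted sum of two convexity inequalities. In \cite{sdane,jinsra} the momentum step is viewed as the minimizer of a quadratic model. Our bound \eqref{eq:jensen} could also be extracted from that description, but Jensen's inequality gives it directly.

\subsection{Stochastic Optimization}
Accelerated gradient methods whose noise grows away from the solution are studied in \cite[Appendix K]{aybat} and \cite{state}. Given a one-step inequality, a complexity bound follows from a choice of step sizes. One can tune a constant step to the horizon \cite{stich}, as is done in \cite{aseg}, or minimize the current error bound at every iteration, as proposed by Yousefian, Nedi\'c and Shanbhag \cite{yns}. We use the second rule.

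\section{Our Contribution}
$\bullet$ \textbf{One inequality for both theorems.} In \cite{aseg}, the growing variance leaves three extra terms in the main lemma. One of them changes the contraction factor, and a separate argument by cases deals with it. We cancel this variance within the iteration that creates it. Lemma~\ref{lem:main} therefore has no extra terms, and both theorems follow by substituting parameters.

$\bullet$ \textbf{No auxiliary distances.} The proof in \cite{aseg} expands the momentum step and applies a preliminary inner-product lemma twice. It must then dispose of $\|x^{k+1}-x^k\|^2$, $\|x_f^{k+1}-x^k\|^2$ and $\|x_f^{k+1}-x_f^k\|^2$. We write the step as a convex combination of $x_f^{k+1}$ and a gradient step from $x^k$. None of the three quantities appears, and the subproblem enters only through a short bound on its residual.

$\bullet$ \textbf{Full strength.} We obtain Theorem 1 of \cite{aseg} with the same constants, Theorem 2 with $\sqrt{\mu\theta}/9$ in place of $\sqrt{\mu\theta}/18$, and the resulting communication bounds. We also account for the bias caused by leaving the server out of the first batch, which the variance computation in \cite{aseg} does not address.

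\section{The Stochastic Version of Accelerated ExtraGradient}
Algorithm~\ref{alg} is the method of \cite{aseg}, with the messages that activate the devices omitted.

\begin{algorithm}[h]
\caption{\texttt{ASEG} \cite{aseg}}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $x^0=x_f^0\in\R$; parameters $\tau\in(0,1]$, $\eta,\theta,\alpha>0$, $N,B\in\mathbb{N}$
\For{$k=0,\dots,N-1$}
    \State $x_g^k=\tau x^k+(1-\tau)x_f^k$
    \State Draw a batch $I$ of $B$ indices from $\{2,\dots,M\}$\label{line:first}
    \State $s_k=\frac1B\sum_{m\in I}\nabla r_m(x_g^k,\xi_m^k)-\nabla r_1(x_g^k)$
    \State $x_f^{k+1}\approx\arg\min_{x}\left[\A(x):=\langle s_k,x-x_g^k\rangle+\frac1{2\theta}\|x-x_g^k\|^2+r_1(x)\right]$\label{line:sub}
    \State Draw a batch $J$ of $B$ indices from $\{1,\dots,M\}$\label{line:second}
    \State $t_k=\frac1B\sum_{m\in J}\nabla r_m(x_f^{k+1},\xi_m^{k+1/2})$
    \State $x^{k+1}=x^k+\eta\alpha(x_f^{k+1}-x^k)-\eta t_k$\label{line:step}
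\EndFor
\end{algorithmic}
\end{algorithm}

Each batch is drawn afresh and uniformly, with or without replacement, and $B\leq M$. Each oracle call uses fresh independent noise. Everything below also holds if Line~\ref{line:first} samples from all $M$ nodes, and then the restriction $B\leq M$ is not needed. As in \cite{aseg}, the solver in Line~\ref{line:sub} may be arbitrary, provided that its output satisfies
\begin{equation}\label{eq:criterion}
    \|\nabla\A(x_f^{k+1})\|^2\leq\frac{9\delta^2}{11}\Big\|x_g^k-\arg\min_{x\in\R}\A(x)\Big\|^2.
\end{equation}

\section{Theoretical Analysis}
We first recall the setting of \cite{aseg}. The solution of \eqref{eq:problem} is denoted by $x_*$.

\begin{definition}
A differentiable function $f$ is $\mu$-strongly convex if $f(x)\geq f(y)+\langle\nabla f(y),x-y\rangle+\frac\mu2\|x-y\|^2$ for all $x,y\in\R$. It is $L$-smooth if $\nabla f$ is $L$-Lipschitz.
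\end{definition}

\begin{definition}
A function $f$ is $\delta$-related to $h$ if $\|\nabla^2f(x)-\nabla^2h(x)\|\leq\delta$ for all $x\in\R$. In that case $h-f$ is $\delta$-smooth.
\end{definition}

\begin{assumption}\label{ass:convex}
The objective $r$ is $\mu$-strongly convex. The server loss $r_1$ is convex and $L_1$-smooth.
\end{assumption}

\begin{assumption}\label{ass:sim}
Every $r_m$ is $\delta$-related to $r$, and there is $\zeta\geq0$ such that, for all $m$ and $x$,
\begin{equation*}
    \|\nabla r_m(x)-\nabla r(x)\|^2\leq\sigma_{sim}^2+2\zeta\delta^2\|x-x_*\|^2.
\end{equation*}
\end{assumption}

\begin{assumption}\label{ass:noise}
For all $m$ and $x$, we have $\E_\xi\nabla r_m(x,\xi)=\nabla r_m(x)$ and $\E_\xi\|\nabla r_m(x,\xi)-\nabla r_m(x)\|^2\leq\sigma_{noise}^2$.
\end{assumption}

The value $\zeta=0$ means bounded gradient dissimilarity. The value $\zeta=1$ is always admissible under Hessian similarity, with $\sigma_{sim}^2=2\max_m\|\nabla r_m(x_*)\|^2$. We work in the regime $0<\mu\leq\delta$, which includes the standing assumption $\mu<\delta$ of \cite{aseg}, and we keep the notation
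\begin{equation*}
    \sigma^2=2(\sigma_{sim}^2+\sigma_{noise}^2),\qquad
    \Phi_k=\frac\tau\eta\|x^k-x_*\|^2+2\big[r(x_f^k)-r(x_*)\big].
\end{equation*}
An $\varepsilon$-solution is reached when $\E[\Phi_N]\leq\varepsilon$. Communications are normalized as in \cite{aseg}, so one iteration costs $\mathcal{O}(B/M)$.

The sampling enters only through the following routine estimate.

\begin{proposition}\label{prop:batch}
Let Assumptions \ref{ass:sim} and \ref{ass:noise} hold, fix $x\in\R$, and let $m_1,\dots,m_B$ be a batch drawn as in Line~\ref{line:first} or Line~\ref{line:second}. Then $v=\frac1B\sum_{i}\nabla r_{m_i}(x,\xi_i)$ satisfies
\begin{equation*}
    \E\|v-\nabla r(x)\|^2\leq\frac{\sigma^2+4\zeta\delta^2\|x-x_*\|^2}{B}.
\end{equation*}
\end{proposition}
\begin{proof}
Put $a_m=\nabla r_m(x)-\nabla r(x)$, and let $G^2$ be the bound on $\|a_m\|^2$ in Assumption~\ref{ass:sim}. The mean $\bar a$ of the $a_m$ over the $n$ eligible nodes is either $0$ or $-a_1/(M-1)$, so $(B-1)\|\bar a\|^2\leq G^2$. For $i\neq j$, the expectation $\E\langle a_{m_i},a_{m_j}\rangle$ equals $\|\bar a\|^2$ with replacement. Without replacement it equals $(n^2\|\bar a\|^2-\sum_m\|a_m\|^2)/(n^2-n)\leq\|\bar a\|^2$, where the sum is over the eligible nodes. Given the batch, the oracle errors are centered and independent. Hence
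\begin{equation*}
    B\,\E\|v-\nabla r(x)\|^2\leq\sigma_{noise}^2+G^2+(B-1)\|\bar a\|^2\leq\sigma_{noise}^2+2G^2.\qedhere
\end{equation*}
\end{proof}

We can now state the one-step inequality. Let $\F_k$ denote the history before iteration $k$.

\begin{lemma}\label{lem:main}
Let Assumptions \ref{ass:convex}--\ref{ass:noise} hold. Suppose that iteration $k$ of Algorithm~\ref{alg} satisfies \eqref{eq:criterion} and
\begin{equation}\label{eq:tuning}
    \alpha=\frac\mu3,\qquad\theta\leq\frac1{3\delta},\qquad\tau\eta\leq(1-\eta\alpha)\theta,\qquad72\zeta\theta\delta^2\leq\mu\tau B.
\end{equation}
Then
\begin{equation*}
    \E[\Phi_{k+1}\mid\F_k]\leq\big(1-\min\{\tau,\eta\alpha\}\big)\Phi_k+\frac{4\theta\sigma^2}{B}.
\end{equation*}
\end{lemma}

The proof is in Appendix~\ref{ap:lemma}. The constant $\zeta$ restricts the step size but is absent from the conclusion. We begin with $\zeta=0$, where that restriction is void.

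\begin{theorem}[{\cite[Theorem 1]{aseg}}]\label{th:one}
Let Assumptions \ref{ass:convex}--\ref{ass:noise} hold with $\zeta=0$. Run Algorithm~\ref{alg} with accuracy \eqref{eq:criterion} and
\begin{equation*}
    \alpha=\frac\mu3,\qquad\eta=\min\left\{\frac1{3\alpha},\frac\theta{3\tau}\right\},\qquad\tau=\frac{\sqrt{\mu\theta}}3,\qquad\theta\leq\frac1{3\delta}.
\end{equation*}
Then
\begin{equation*}
    \E[\Phi_{k+1}]\leq\left(1-\frac{\sqrt{\mu\theta}}3\right)\E[\Phi_k]+\frac{4\theta\sigma^2}B.
\end{equation*}
\end{theorem}

\begin{corollary}\label{cor:one}
In the setting of Theorem~\ref{th:one}, there is a deterministic schedule $\theta=\theta_k$ that gives an $\varepsilon$-solution after
\begin{equation*}
    \mathcal{O}\left(\frac BM\sqrt{\frac\delta\mu}\log\frac1\varepsilon+\frac{\sigma_{sim}^2+\sigma_{noise}^2}{\mu M\varepsilon}\right)\quad\text{communications.}
\end{equation*}
\end{corollary}

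For $\zeta=1$, the last condition in \eqref{eq:tuning} is exactly the additional bound on $\theta$ imposed in \cite{aseg}.

\begin{theorem}[{\cite[Theorem 2]{aseg}, with $9$ in place of $18$}]\label{th:two}
Let Assumptions \ref{ass:convex}--\ref{ass:noise} hold with $\zeta=1$. Run Algorithm~\ref{alg} with accuracy \eqref{eq:criterion} and
\begin{equation*}
    \alpha=\frac\mu3,\qquad\eta=\min\left\{\frac1{3\alpha},\frac\theta{3\tau}\right\},\qquad\tau=\sqrt{\mu\theta},\qquad\theta\leq\min\left\{\frac1{3\delta},\frac{\mu^3B^2}{5184\delta^4}\right\}.
\end{equation*}
Then
\begin{equation*}
    \E[\Phi_{k+1}]\leq\left(1-\frac{\sqrt{\mu\theta}}9\right)\E[\Phi_k]+\frac{4\theta\sigma^2}B.
\end{equation*}
\end{theorem}

\begin{corollary}\label{cor:two}
In the setting of Theorem~\ref{th:two}, there is a deterministic schedule $\theta=\theta_k$ that gives an $\varepsilon$-solution after
\begin{equation*}
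    \mathcal{O}\left(\frac BM\sqrt{\frac\delta\mu}\log\frac1\varepsilon+\frac{\delta^2}{\mu^2M}\log\frac1\varepsilon+\frac{\sigma_{sim}^2+\sigma_{noise}^2}{\mu M\varepsilon}\right)\quad\text{communications.}
\end{equation*}
\end{corollary}

The theorems are proved in Appendix~\ref{ap:theorems} and the corollaries in Appendix~\ref{ap:corollaries}. The two complexity bounds are those stated in \cite{aseg}. The constant $\theta$ used there produces a further logarithm in the last term, which is suppressed in the notation; letting $\theta$ vary removes it. Appendix~\ref{ap:convex} shows that the same argument also covers the variant of \texttt{ASEG} for $\mu=0$.

\section{Conclusion}
The convergence of \texttt{ASEG} rests on three facts. The server subproblem yields an approximate proximal step for $r$. The momentum step is a convex combination, to which Jensen's inequality applies. Together these leave two negative squares, which absorb the part of the variance that grows with the distance to the solution. Bounded and growing gradient dissimilarity can therefore be analyzed at the same time.

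\clearpage
\appendix

\section{Lemma 1}\label{ap:lemma}
\begin{proof}
Normalize so that $x_*=0$ and $r(x_*)=0$. Put $p=r-r_1$ and
\begin{equation*}
    x=x^k,\quad u=x_f^k,\quad y=x_g^k=\tau x+(1-\tau)u,\quad z=x_f^{k+1},\quad g=\nabla r(z),\quad e=s_k-\nabla p(y).
\end{equation*}
Thus $e$ is the error of the first batch average as an estimate of $\nabla r(y)$. Let $\E'$ be the expectation conditional on everything before Line~\ref{line:second}, so that $\E't_k=g$.

\medskip\noindent$\bullet$ \textbf{The subproblem.}
Let $a=\theta\|\nabla\A(z)\|$. Since $\A$ is $\frac1\theta$-strongly convex, its minimizer lies within distance $a$ of $z$. So \eqref{eq:criterion} and $3\theta\delta\leq1$ give $\sqrt{11}\,a\leq\|z-y\|+a$. By the definition of $\A$,
\begin{equation*}
    z-y+\theta g=\theta\nabla\A(z)+\theta\big(\nabla p(z)-\nabla p(y)\big)-\theta e.
\end{equation*}
As $p$ is $\delta$-smooth, it follows that
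\begin{equation*}
    \|z-y+\theta g\|\leq\kappa\|z-y\|+\theta\|e\|,\qquad\kappa=\frac1{\sqrt{11}-1}+\frac13<0.766.
\end{equation*}
Square this, using $(b+c)^2\leq\frac32b^2+3c^2$ and $\frac32\kappa^2<\frac89$. Expanding the left side and dividing by $\theta$, we get
\begin{equation}\label{eq:residual}
    2\langle g,z-y\rangle+\theta\|g\|^2\leq3\theta\|e\|^2-\frac1{9\theta}\|z-y\|^2\leq3\theta\|e\|^2-\frac{\mu\tau}3\|z-y\|^2,
\end{equation}
where the last step uses $\mu\tau\theta\leq\delta\theta\leq\frac13$.

\medskip\noindent$\bullet$ \textbf{The potential.}
Let $\beta=1-\eta\alpha$. By \eqref{eq:tuning}, $\beta>0$ and $\tau\eta/\beta\leq\theta$. Line~\ref{line:step} is the convex combination $x^{k+1}=\beta\big(x-\frac\eta\beta t_k\big)+\eta\alpha z$, so Jensen's inequality for $\|\cdot\|^2$ gives
\begin{equation}\label{eq:jensen}
    \frac\tau\eta\|x^{k+1}\|^2\leq\beta\frac\tau\eta\|x\|^2-2\tau\langle t_k,x\rangle+\theta\|t_k\|^2+\frac{\mu\tau}3\|z\|^2.
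\end{equation}
Strong convexity gives $r(z)\leq r(u)+\langle g,z-u\rangle$ and $r(z)\leq\langle g,z\rangle-\frac\mu2\|z\|^2$. Add these to \eqref{eq:jensen} with weights $2(1-\tau)$ and $2\tau$, and apply $\E'$. The inner products sum to $2\langle g,z-y\rangle$, and we obtain
\begin{equation}\label{eq:potential}
    \E'\Phi_{k+1}\leq\Psi+2\langle g,z-y\rangle+\theta\|g\|^2+\theta\,\E'\|t_k-g\|^2-\frac{2\mu\tau}3\|z\|^2,
\end{equation}
where $\Psi=\beta\frac\tau\eta\|x\|^2+2(1-\tau)r(u)\leq(1-\min\{\tau,\eta\alpha\})\Phi_k$.

\medskip\noindent$\bullet$ \textbf{The noise.}
By Proposition~\ref{prop:batch} and the last condition in \eqref{eq:tuning},
\begin{equation}\label{eq:noise}
    \theta\,\E'\|t_k-g\|^2\leq\frac{\theta\sigma^2}B+\frac{\mu\tau}{18}\|z\|^2,\qquad
    3\theta\,\E\big[\|e\|^2\mid\F_k\big]\leq\frac{3\theta\sigma^2}B+\frac{\mu\tau}6\|y\|^2.
\end{equation}
Insert \eqref{eq:residual} and the first of these bounds into \eqref{eq:potential}. The terms containing $\mu\tau$ add up to at most $-\frac{\mu\tau}3(\|z\|^2+\|z-y\|^2)\leq-\frac{\mu\tau}6\|y\|^2$. Hence
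\begin{equation*}
    \E'\Phi_{k+1}\leq\Psi+\frac{\theta\sigma^2}B+3\theta\|e\|^2-\frac{\mu\tau}6\|y\|^2.
\end{equation*}
Now condition on $\F_k$, which determines $\Psi$ and $y$. By the second bound in \eqref{eq:noise}, the terms in $\|y\|^2$ cancel:
\begin{equation}\label{eq:final}
    \E[\Phi_{k+1}\mid\F_k]\leq\Psi+\frac{4\theta\sigma^2}B.
\end{equation}
Together with the bound on $\Psi$, this is the claim.
\end{proof}

\section{Theorems 1, 2}\label{ap:theorems}
\begin{proof}
Write $\tau=c\sqrt{\mu\theta}$, with $c=\frac13$ in Theorem~\ref{th:one} and $c=1$ in Theorem~\ref{th:two}. Since $\mu\theta\leq\frac13$, we have $\tau\leq1$ and $\frac\theta{3\tau}=\frac{\sqrt{\mu\theta}}{3c\mu}\leq\frac1\mu=\frac1{3\alpha}$. Therefore
\begin{equation*}
    \eta=\frac\theta{3\tau},\qquad\tau\eta=\frac\theta3\leq(1-\eta\alpha)\theta,\qquad\min\{\tau,\eta\alpha\}=\eta\alpha=\frac{\sqrt{\mu\theta}}{9c}.
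\end{equation*}
The last condition in \eqref{eq:tuning} is trivial for $\zeta=0$. For $\zeta=c=1$ it reads $\theta\leq\mu^3B^2/(5184\delta^4)$. Apply Lemma~\ref{lem:main} and take expectations.
\end{proof}

\section{Corollaries 1, 2}\label{ap:corollaries}
\begin{proof}
The weight $\tau/\eta=3c^2\mu$ in $\Phi_k$ does not depend on $\theta$. We may therefore change $\theta$ at every iteration, with $\tau$ and $\eta$ following it. In terms of $q_k=\sqrt{\mu\theta_k}/(9c)$, both theorems read
\begin{equation*}
    \E[\Phi_{k+1}]\leq(1-q_k)\E[\Phi_k]+Cq_k^2\quad\text{for }0<q_k\leq\bar q,\qquad C=\frac{324c^2\sigma^2}{\mu B}.
\end{equation*}
Here $1/\bar q=3\sqrt{3\delta/\mu}$ in Theorem~\ref{th:one}, and $1/\bar q=\max\{9\sqrt{3\delta/\mu},\,648\delta^2/(\mu^2B)\}$ in Theorem~\ref{th:two}. If $C=0$, the choice $q_k=\bar q$ proves the claim. Otherwise fix $b_0\geq\Phi_0$ with $b_0>\varepsilon$ and, following the idea of \cite{yns}, set
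\begin{equation*}
    q_k=\min\left\{\bar q,\frac{b_k}{2C}\right\},\qquad b_{k+1}=\left(1-\frac{q_k}2\right)b_k.
\end{equation*}
Since $Cq_k^2\leq q_kb_k/2$, induction gives $\E[\Phi_k]\leq b_k$. The sequence $b_k$ decreases. A step with $q_k=\bar q$ multiplies it by at most $e^{-\bar q/2}$, and any other step gives $1/b_{k+1}\geq(1+q_k/2)/b_k=1/b_k+1/(4C)$. Counting the two kinds of steps separately, we see that $b_N\leq\varepsilon$ once
\begin{equation*}
    N\geq\frac2{\bar q}\ln\frac{b_0}\varepsilon+\frac{4C}\varepsilon.
\end{equation*}
Multiplying by the cost $\mathcal{O}(B/M)$ of an iteration proves both corollaries.
\end{proof}

\section{The Convex Case}\label{ap:convex}
Let $\mu=\zeta=0$, let $x_*$ be a minimizer of $r$, and put $R=\|x^0-x_*\|$. The variant of \texttt{ASEG} in \cite[Appendix D]{aseg} uses $\alpha=0$ and a fixed $\theta\leq1/(3\delta)$. At iteration $k$ it takes $\tau=2/(k+2)$ and $\eta=\theta/\tau$, with accuracy \eqref{eq:criterion}. These parameters satisfy \eqref{eq:tuning}, and the derivation of \eqref{eq:final} does not use $\mu>0$.

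Write $D_k=\E\|x^k-x_*\|^2$ and $\Delta_k=\E[r(x_f^k)-r(x_*)]$. Multiplying \eqref{eq:final} by $\theta/\tau^2$ and taking expectations gives
\begin{equation*}
    D_{k+1}+\frac{\theta(k+2)^2}2\Delta_{k+1}\leq D_k+\frac{\theta k(k+2)}2\Delta_k+\frac{\theta^2\sigma^2(k+2)^2}B.
\end{equation*}
Since $k(k+2)\leq(k+1)^2$, summation over $k=0,\dots,N-1$ yields
\begin{equation*}
    \Delta_N\leq\frac{2R^2}{\theta(N+1)^2}+\frac{2\theta\sigma^2N}B.
\end{equation*}
For $\theta=\min\{1/(3\delta),\,R\sqrt B/(\sigma N^{3/2})\}$, the right side is at most $6\delta R^2/N^2+4\sigma R/\sqrt{BN}$. Thus $\Delta_N\leq\varepsilon$ after
\begin{equation*}
    \mathcal{O}\left(\frac BM\frac{\sqrt\delta R}{\sqrt\varepsilon}+\frac{\sigma^2R^2}{M\varepsilon^2}\right)\quad\text{communications,}
\end{equation*}
which is the bound stated in \cite{aseg}.

\end{document}
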